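\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem, hyperref}
\usepackage[paper=a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Maximum Entropy of a Sum of Random Vectors in a Ball]
      {On the Maximum Entropy of a Sum of Independent Random Vectors in a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X_1,\ldots,X_n$ be independent random vectors in the unit ball of $\R^d$.
For $d=1$ it is conjectured that the entropy of their sum is maximized by
symmetric summands, all but one of them uniform on the boundary $\{-1,1\}$.
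We show that, for large $n$, the answer in the plane is different.
The supremum of the entropy exceeds the value given by the uniform distribution
on the circle by $(c+o(1))n^{-108}$, where $c\approx0.0074$. In every
configuration that is optimal to within $o(n^{-108})$, all but $o(n)$ summands
are asymptotically uniform on the vertices of a regular $55$-gon. In
particular, symmetric summands are not optimal. The number $55$ comes from a
numerical evaluation of an explicit rational recursion.
This is the noiseless case of an asymptotic formula for the sum capacity of the
complex Gaussian multiple-access channel with $n\ge3$ equal peak-limited users,
valid as each user's share of the received power tends to zero. Polygons with
three or four vertices appear in explicit ranges of the signal-to-noise ratio.
When this share is small and $n\ge2$, we also prove that rotation-invariant
summands are strictly suboptimal in every dimension $d\ge2$.
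\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

How large can the entropy of a sum of independent bounded random variables be?
For binary variables the answer is the theorem of Shepp and Olkin
\cite{shepp+olkin} and Mateev \cite{mateev}: every summand should be fair.
For \emph{symmetric} variables in $[-1,1]$, Ordentlich \cite{ordentlich} (see
also \cite{yu}) proved that the differential entropy is largest when one
summand is uniform on the interval and the others are uniform on its two
endpoints. He conjectured that the symmetry assumption can be dropped.
Kova\v{c}evi\'c \cite{kovacevic} formulated the corresponding conjecture for
the alphabet $\{0,\ldots,r\}$ and proved it for two summands, and later for
$r=2$ \cite{kovacevic2}. In all of these statements the optimal summands share
the symmetry of the alphabet, and nearly all of them are uniform on its
boundary.

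Here we replace the interval by a Euclidean ball, and we allow additive
Gaussian noise. The disc is the natural case in communications, since it
expresses a peak constraint on a complex signal. With noise, the maximum
entropy determines the sum capacity of the multiple-access channel. For a
single user, concavity of entropy shows that a uniformly distributed phase is
optimal. The optimal amplitudes were studied by Shamai and Bar-David
\cite{shamai} and, in higher dimensions, by Rassouli and Clerckx
\cite{rassouli}. For the real multiple-access channel, discrete inputs are
known to be optimal \cite{mamandipoor}. We are not aware of earlier work that
identifies the maximizers for several summands in a ball of dimension at least
two.

The obvious candidate is the uniform distribution on the sphere. It has the
largest possible variance, and for $d\ge2$ its convolution powers have
densities, so no exceptional summand seems to be needed. We show that this
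candidate fails whenever there are at least two summands and each carries a
small part of the total power (Theorem~\ref{thm:alld}). In the plane we
determine the leading term of the loss and the limiting shape of the optimal
summands (Theorem~\ref{thm:main}). Without noise, the uniform distribution on
the circle is optimal up to an error of order $n^{-108}$, and at that order it
loses to regular polygons with $55$ vertices (Theorem~\ref{thm:55}). As $55$ is
odd, the planar version of Ordentlich's symmetry assumption cannot be imposed
without loss. All of these results are asymptotic, with no explicit thresholds,
and they do not decide the one-dimensional conjectures.

The proofs use an Edgeworth expansion of entropy, of the kind established for
identically distributed summands by Bobkov, Chistyakov and G\"otze
\cite{bobkov}. They also use the classical link between the logarithm of a
density and the Legendre transform of its cumulant generating function
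\cite{daniels}. We prove the versions that we need. The benefit of rotating
the users' constellations relative to one another was observed for finite input
alphabets in \cite{harshan}.

\subsection*{Notation, definitions, and auxiliary facts}

Logarithms are natural, and $h$ denotes differential entropy, taken to be
$-\infty$ when there is no density. Throughout, $d\ge2$, the vectors
$X_1,\ldots,X_n$ take values in the closed unit ball of $\R^d$, and $Z$ is a
centered Gaussian vector with covariance $(N/d)\Id$, where $N\ge0$. All of
these vectors are independent. We put
\[
  Y=X_1+\cdots+X_n+Z,\qquad M=\sup_{P_{X_1},\ldots,P_{X_n}}h(Y),
  \qquad V=n+N,\qquad \theta=\frac nV .
\]
The value of $h(Y)$ when every $X_i$ is uniform on the unit sphere is denoted
by $h^\circ$. Limits are taken along a sequence of pairs $(n,N)$ such that
\begin{equation}
\label{eq:regime}
  V\to\infty,\qquad \theta\to\theta_0\in[0,1].
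\end{equation}
This includes the noiseless problem ($N=0$, $n\to\infty$) and the problem of a
fixed number of users in strong noise.

For a polynomial $p(t)=\sum_\alpha p_\alpha t^\alpha$ on $\R^d$, let
$\|p\|^2=\sum_\alpha\alpha!\,|p_\alpha|^2$. Write $u=|t|^2/2$. If $p$ is
homogeneous of degree $2j$, its average over the orthogonal group is a multiple
of $u^j$, which we write as $\langle p\rangle u^j$.

Let $U$ be uniform on the unit sphere, and define $\Lambda$ and $K_\theta$ by
\[
  \Lambda(u)=\log\E e^{\sqrt d\,t\cdot U}=u+O(u^2),\qquad
  K_\theta(t)=(1-\theta)u+\theta\Lambda(u).
\]
The Legendre transform $K^*_\theta(w)=\sup_t\,(t\cdot w-K_\theta(t))$ is a
function of $v=|w|^2/2$. With $\phi=1-\theta+\theta\Lambda'$, its derivative in
$v$ is $1/\phi(u)$, where $v=u\phi(u)^2$. Lagrange inversion therefore gives,
near the origin,
\begin{equation}
\label{eq:b}
  K^*_\theta(w)=v+\theta\sum_{j\ge2}\frac{b_j(\theta)}{\|u^j\|^2}\,v^j,
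  \qquad
  b_j(\theta)=\frac{\|u^j\|^2}{j(2j-1)\,\theta}\,[u^{j-1}]\,\phi(u)^{1-2j},
\end{equation}
where $[u^{j-1}]$ extracts a Taylor coefficient. Each $b_j$ is a polynomial in
$\theta$, and $(\Delta/2)^jK_\theta^*(0)=\theta b_j(\theta)$.
For $d=2$ we have $\|u^j\|=j!$ and $e^{\Lambda(u)}=\sum_j u^j/j!^2$. Thus
$\Lambda'(u)=1-\frac u2+\frac{u^2}3-\frac{11u^3}{48}+\cdots$, and
\begin{equation}
\label{eq:b234}
  b_2=1,\qquad b_3=9\theta-4,\qquad b_4=216\,\theta^2-192\,\theta+33 .
\end{equation}

The following fact is the source of the symmetry breaking. For $d=3$ and
$\theta=1$ it concerns the inverse Langevin function, whose Taylor coefficients
and complex singularities were studied in \cite{itskov, rickaby}.

\begin{lemma}
\label{lem:sign}
Let $d\ge2$. None of the polynomials $b_j$ vanishes identically, and for every
$\theta\in[0,1]$ there is a $j\ge2$ with $b_j(\theta)<0$.
\end{lemma}

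\begin{proof}
Put $\nu=d/2-1$. In terms of the modified Bessel function $I_\nu$ and the
positive zeros $\zeta_k$ of $J_\nu$,
\[
  \E e^{zU_1}=\Gamma(\nu+1)(2/z)^\nu I_\nu(z)=\prod_{k\ge1}(1+z^2/\zeta_k^2).
\]
Hence the coefficients $[u^j]\Lambda$ are non-zero and have sign $(-1)^{j-1}$.
Since $b_j(0)=-\|u^j\|^2\,[u^j]\Lambda$, this proves the first claim, and the
second one for $\theta=0$.

Let $\theta>0$, and suppose that $b_j(\theta)\ge0$ for all $j$. The logarithmic
derivative of $\E e^{zU_1}$ is $A=I_{\nu+1}/I_\nu$. It maps $\R$ onto $(-1,1)$
with positive derivative. The radial derivative of $K^*_\theta$ is the inverse
$\psi$ of the function $t\mapsto(1-\theta)t+\theta\sqrt d\,A(\sqrt d\,t)$, so
$\psi$ has non-negative Taylor coefficients. By Pringsheim's theorem, if such a
function is real-analytic on $[0,r)$, its Taylor series converges for $|w|<r$.

If $\theta<1$, it follows that $\psi$ is entire, and
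$|\psi(w)|\le\psi(|w|)\le|w|/(1-\theta)$. Then $\psi$ is linear, which is
impossible because $A$ is not.

If $\theta=1$, it follows that $A^{-1}$ extends holomorphically to the unit
disc. Fix $C>0$, and for large $r$ consider the connected open set
\[
  \Omega=\{z\in\C:\ |z|>r,\ \operatorname{Re}z>\log|z|-C\}.
\]
On $\Omega$ we have $e^{-2z}=O(|z|^{-2})$. The expansion
\cite[Eq.~10.40.5]{dlmf} states that, for $0\le\pm\arg z\le\pi/2$,
\[
  \sqrt{2\pi z}\,I_\nu(z)
  =e^z\Big(1-\frac{4\nu^2-1}{8z}+\frac{c_\nu}{z^2}+O(|z|^{-3})\Big)
   \pm ie^{\pm i\pi\nu}e^{-z}\big(1+O(|z|^{-1})\big)
\]
with a constant $c_\nu$. On $\Omega$ this gives, with another constant $c$,
\begin{equation}
\label{eq:A}
  A(z)=1-\frac{d-1}{2z}+\frac c{z^2}\mp2ie^{\pm i\pi\nu}e^{-2z}+O(|z|^{-3}).
\end{equation}
Thus $|A(z)|^2=1-(d-1)|z|^{-2}\operatorname{Re}z+O(|z|^{-2})<1$ on $\Omega$ if
$r$ is large enough. The identity $A^{-1}(A(z))=z$ then extends from the real
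points of $\Omega$ to all of $\Omega$, so $A$ is injective there. Put
$z_k=\log k+i\pi k$. By \eqref{eq:A},
\[
  k^2\big(A(z_k+w)-A(z_k)\big)\longrightarrow
  -\frac{d-1}{2\pi^2}\,w-2ie^{i\pi\nu}(e^{-2w}-1)
\]
uniformly for $|w|<C-2$. The limit is not constant, so by Hurwitz's theorem it
is injective on this disc. As $C$ is arbitrary, it is an injective entire
function. Such a function must be affine, which is a contradiction.
\end{proof}

We may therefore define
\[
  \ell(\theta)=\min\{j\ge2:\ b_j(\theta)\le0\}.
\]
By the lemma and compactness, $\ell$ is bounded on $[0,1]$. Consequently
$b_{\ell(\theta)}(\theta)<0$ for all but finitely many $\theta$.

\section{The results}
\label{sec:results}

We begin with the plane, identified with $\C$. Let $\mathcal P_\ell$ be the set
of uniform distributions on the vertices of regular $\ell$-gons inscribed in
the unit circle. Distances between distributions are measured in the
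Wasserstein metric.

\begin{theorem}
\label{thm:main}
Let $d=2$ and $n\ge3$, and assume \eqref{eq:regime}. Put $\ell=\ell(\theta_0)$,
$\beta=-b_\ell(\theta_0)$, and $\eta=\min\{1,\beta\}$. Then
\begin{equation}
\label{eq:main}
  M=h^\circ+\bigg(\frac{\beta\eta-\eta^2/2}{\ell!^2}+o(1)\bigg)\frac{n^2}{V^{2\ell}} .
\end{equation}
If the summands are chosen so that $h(Y)\ge M-o(n^2V^{-2\ell})$, then
\begin{equation}
\label{eq:harmonics}
  \frac1n\sum_{i=1}^n\big|\E X_i^\ell\big|^2\to\eta,\qquad
  \frac1n\sum_{i=1}^n\E X_i^\ell\to0 .
\end{equation}
If in addition $\beta\ge1$, then
\begin{equation}
\label{eq:polygons}
  \frac1n\sum_{i=1}^n\operatorname{dist}(P_{X_i},\mathcal P_\ell)\to0 .
\end{equation}
\end{theorem}

The constant in \eqref{eq:main} is positive for all but finitely many
$\theta_0$. For $N>0$, the sum capacity of the channel with inputs $X_i$ and
output $Y$ is $M-\log(\pi eN)$, and \eqref{eq:polygons} says that the users
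asymptotically employ $\ell$-ary phase-shift keying. Two ranges of the total
signal-to-noise ratio $n/N$ can be read off from \eqref{eq:b234}:
\begin{itemize}[leftmargin=0.5cm]
\item
$\lim n/N\in[0,\frac12]$. Here $\theta_0\le\frac13$ and $b_3(\theta_0)\le-1$,
so \eqref{eq:polygons} holds with $\ell=3$. In particular, for fixed $n\ge3$
and $N\to\infty$, the optimal input of every user approaches $\mathcal P_3$,
and $M-h^\circ\sim\frac7{72}n^2N^{-6}$.
\item
$\lim n/N\in(\frac45,\frac95]$. Here $\frac49<\theta_0\le\frac9{14}$, so
$b_3(\theta_0)>0$ and $b_4(\theta_0)\le-1$. Thus \eqref{eq:polygons} holds with
$\ell=4$.
\end{itemize}

The proof rests on an expansion of entropy around the uniform configuration,
which is valid in every dimension. Fix an even integer $L\ge4$ and set
$W=\sqrt{d/V}\,(Y-\E Y)$. Let $x=x_2+\cdots+x_L$ be the Taylor polynomial of
$\log\E e^{t\cdot W}$, where $x_k$ is homogeneous of degree $k$. Let $x^\circ$
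be the same polynomial for summands uniform on the sphere, that is, the Taylor
polynomial of $VK_\theta(t/\sqrt V)$. Call a configuration \emph{smooth} if
$N\ge\sqrt V$ or if at least $\sqrt V$ summands are uniform on the sphere.

\begin{lemma}
\label{lem:expansion}
Assume \eqref{eq:regime}, and suppose that $\Cov W\to\Id$ or that
$h(Y)\ge h^\circ-o(1)$. Then
\begin{equation}
\label{eq:expansion}
  h(Y)-h^\circ\le\sum_{j=1}^{L/2}g_j\,\langle x_{2j}-x^\circ_{2j}\rangle
  -\Big(\frac12+o(1)\Big)\|x-x^\circ\|^2+O(V^{1-L/2}),
\end{equation}
where $g_1=d/2+o(1)$ and $g_j=nV^{-j}\big(b_j(\theta_0)+o(1)\big)$ for $j\ge2$.
For smooth configurations, \eqref{eq:expansion} is an equality.
\end{lemma}

\begin{proof}
\emph{Step 1: the formal entropy.}
Write $x_2(t)=t\cdot\Sigma t/2$, and let $\gamma$ be the centered Gaussian
density with covariance $\Sigma$. For the moment, treat the coefficients of
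$x_k$, $k\ge3$, as indeterminates of weight $k-2$. Define the formal series
\begin{gather*}
  f=\exp\Big(\sum_{k=3}^Lx_k(-\partial)\Big)\gamma=\gamma\,(1+G_1+G_2+\cdots),\\
  Q=-\log f=Q_0+Q_1+\cdots,\qquad \int fQ=F_0+F_1+\cdots,
\end{gather*}
where a subscript $m$ indicates the part of weight $m$. The $G_m$ and $Q_m$ are
polynomials in the space variable $w$, and formally
$\int f(w)e^{t\cdot w}\,dw=e^{x(t)}$. Put $F=F_0+\cdots+F_{2L}$. This is a
smooth function of $x$ on the set where $\Sigma$ is positive definite. It is
invariant under the orthogonal group and does not depend on $n$ or $N$.

For $m\ge1$, the function $\gamma G_m$ is orthogonal to all quadratic
polynomials. Therefore
\[
  F(x)=\frac12\log\det(2\pi e\Sigma)
  -\frac12\int\frac1\gamma\Big(\sum_{k=3}^Lx_k(-\partial)\gamma\Big)^2+\cdots,
\]
where the omitted terms have degree at least three in $x_3,\ldots,x_L$. At
$\Sigma=\Id$, the integral equals $\sum_{k\ge3}\|x_k\|^2$ by the orthogonality
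of Hermite polynomials. The second-order term of $\frac12\log\det\Sigma$ at
$\Id$ is $-\frac14\operatorname{tr}(\Sigma-\Id)^2=-\frac12\|x_2-u\|^2$. Hence
\begin{equation}
\label{eq:hessian}
  D^2F(u)[p,p]=-\|p\|^2 .
\end{equation}

\emph{Step 2: comparison with the true entropy.}
We claim that, uniformly over configurations with
$\frac12\Id\le\Sigma=\Cov W\le2\,\Id$,
\begin{equation}
\label{eq:hF}
  h(W)\le F(x)+O(V^{1-L/2}),
\end{equation}
with equality for smooth configurations.

Put $\varepsilon=V^{-1/2}$. The cumulant generating functions of the $X_i$ are
holomorphic and uniformly bounded on a fixed complex neighborhood of the
origin. So for each fixed $k\ge3$, the cumulants of $W$ of order $k$ are
$O(nV^{-k/2})=O(\varepsilon^{k-2})$. Let
\[
  \tilde f=\gamma\,(1+G_1+\cdots+G_{2L}),\qquad \tilde Q=Q_0+\cdots+Q_{2L}.
\]
Moments are polynomials in cumulants, and every term omitted from $\tilde f$
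has weight at least $L-1$. Thus each fixed moment of $W$ agrees with that of
$\tilde f$ up to $O(\varepsilon^{L-1})$.

By Hoeffding's inequality, $W$ has uniformly sub-Gaussian tails. Hence the
complement of the ball $B=\{|w|\le\log V\}$ contributes less than any power of
$\varepsilon$ to each fixed absolute moment of $W$ or of $\gamma$. Define
$q=e^{-\tilde Q}$ on $B$ and $q=\gamma$ elsewhere. On $B$ we have
$q=\tilde f+O(\varepsilon^{2L})\gamma$, so $\int q=1+O(\varepsilon^{2L})$.
Gibbs' inequality now gives
\[
  h(W)\le-\E\log q(W)+\log\int q
  =\int\tilde f\tilde Q+O(\varepsilon^{L-1})=F(x)+O(\varepsilon^{L-1}).
\]
This proves \eqref{eq:hF} with no regularity assumption on the summands.

Suppose now that the configuration is smooth, and let $\chi$ be the
characteristic function of $W$. Below, $c$ is a small positive constant and $C$
is a large one. For $|\xi|\le\log V$, Taylor expansion of $\log\chi$ shows that
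$\chi(\xi)$ differs from the Fourier transform of $\tilde f$ by
$O(\varepsilon^{L-1}\log^CV)$. For $|\xi|\le c\sqrt V$ we have
$\log\chi(\xi)=-\xi\cdot\Sigma\xi/2+O(\varepsilon|\xi|^3)$, so
$|\chi(\xi)|\le e^{-|\xi|^2/8}$. For $|\xi|\ge c\sqrt V$, smoothness gives
$|\chi(\xi)|\le|\chi_0(\xi/\sqrt V)|^{\sqrt V}$, where $\chi_0$ is the
characteristic function of a standard Gaussian vector or of $\sqrt d\,U$. Since
$d\ge2$, in both cases $\sup_{|\xi|\ge c}|\chi_0(\xi)|<1$ and
$\chi_0(\xi)=O(|\xi|^{-1/2})$.

It follows that the integral of $|\chi|$ over $|\xi|>\log V$ is smaller than
any power of $\varepsilon$. The same is true of the Fourier transform of
$\tilde f$. By Fourier inversion, $W$ has a density $f_W$ with
\[
  \sup|f_W-\tilde f|=O(\varepsilon^{L-1}\log^CV).
\]
Outside $B$ we then have $f_W\le1$, so $-f_W\log f_W\ge0$ there. On bounded
intervals, $s\log s$ has modulus of continuity $O(\delta\log\frac1\delta)$.
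Therefore
\[
  h(W)\ge-\int_Bq\log q-O(\varepsilon^{L-2})=F(x)-O(\varepsilon^{L-2}),
\]
as claimed.

\emph{Step 3: the gradient of $F$.}
Let $p$ be homogeneous of degree $k$, $2\le k\le L$. The derivative of $f$ with
respect to $x$ in the direction $p$ is $p(-\partial)f$. Integrating by parts,
we obtain the formal identity
\begin{equation}
\label{eq:gradient}
  \sum_mDF_m(x)[p]=\int f\;p(\partial)Q,
\end{equation}
in which $DF_m(x)[p]$ is the part of weight $m-k+2$.

Let $\Sigma=\Id$. We show that $\deg Q_m\le m+2$, and that the parts of degree
exactly $m+2$ add up to the Taylor series $x^*$ of the local Legendre transform
of $x$. Differentiating $\int fe^{t\cdot w}\,dw=e^{x(t)}$ in $t$ gives
$wf=(\nabla x)(-\partial)f$. Since $f=e^{-Q}$, this reads
\begin{equation}
\label{eq:legendre}
  w=\nabla Q+\sum_{k=3}^L(\nabla x_k)(\nabla Q-\partial)\,1 .
\end{equation}
For $m\ge1$, this expresses $\nabla Q_m$ as a sum of terms of the following
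form: a coefficient of some $x_k$, multiplied by derivatives of
$Q_{m_1},\ldots,Q_{m_a}$. Here $a\le k-1$, the total number of differentiations
is $k-1$, and $\sum m_i=m-k+2$. By induction, such a term has degree at most
$m+3-2k+2a$. This is at most $m+1$, with equality only if $a=k-1$, that is,
only if each factor is a first derivative. The degree bound follows. The
top-degree parts of \eqref{eq:legendre} give $w=\nabla x(\nabla x^*(w))$, which
identifies $x^*$.

Consequently, the right-hand side of \eqref{eq:gradient} has no terms of weight
below $k-2$, and its term of weight $k-2$ is $(p(\partial)x^*)(0)$. This term
comes from $F_{2k-4}$, which is included in $F$.

Now take $x=x^\circ$ and $p=u^j$, and define $g_j=DF(x^\circ)[u^j]$. Up to
degree $L$, the series $x^*$ is that of $VK^*_\theta(w/\sqrt V)$. A polynomial
of weight $m\ge1$, evaluated at $x^\circ$, is $O(\theta V^{-m/2})$. Hence
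\[
  g_j=V^{1-j}\big((\Delta/2)^jK^*_\theta(0)+O(\theta V^{-1/2})\big),
\]
which by \eqref{eq:b} has the form stated in the lemma. Since $F$ and $x^\circ$
are orthogonally invariant, $DF(x^\circ)[p]$ vanishes if $p$ has odd degree and
equals $g_j\langle p\rangle$ if $p$ has degree $2j$.

\emph{Step 4: conclusion.}
The uniform configuration is smooth for $V\ge4$, and $x^\circ\to u$. By
Step~2, $h^\circ=\frac d2\log(2\pi eV/d)+o(1)$. We always have
$\operatorname{tr}\Sigma\le d$ and $h(W)\le\frac12\log\det(2\pi e\Sigma)$, so
the assumption $h(Y)\ge h^\circ-o(1)$ forces $\Sigma\to\Id$. Under either
hypothesis of the lemma, therefore, $x\to u$. By \eqref{eq:hessian} and
Taylor's theorem,
\[
  F(x)-F(x^\circ)=DF(x^\circ)[x-x^\circ]-\Big(\frac12+o(1)\Big)\|x-x^\circ\|^2 .
\]
Together with Steps~2 and~3, this gives \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
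Note that $\ell\ge3$, because $b_2=1$. Put $s=(t_1-it_2)/\sqrt2$, so that
$u=s\bar s$ and $\sqrt2\,t\cdot X=sX+\bar s\bar X$. The polynomials
$s^p\bar s^q$ are orthogonal, with $\|s^p\bar s^q\|^2=p!\,q!$. For a random
point $X$ of the disc, write
\[
  \log\E e^{sX+\bar s\bar X}=\sum_{p,q}\lambda_{pq}(X)\,s^p\bar s^q,
  \qquad
  \delta_{pq}=\frac1n\sum_{i=1}^n\lambda_{pq}(X_i)-\lambda_{pq}(U).
\]
Each $\delta_{pq}$ is bounded, and
$x-x^\circ=\sum_{2\le p+q\le L}nV^{-(p+q)/2}\delta_{pq}s^p\bar s^q$.
Apply Lemma~\ref{lem:expansion} with $L=4\ell+4$. Under either of its
hypotheses,
\begin{align}
\label{eq:planar}
  \frac{V^{2\ell}}{n^2}\big(h(Y)-h^\circ\big)
  \le{}&\frac{1+o(1)}{\theta}\,V^{2\ell-2}\delta_{11}
   +\sum_{j=2}^\ell\big(b_j(\theta_0)+o(1)\big)V^{2\ell-2j}\delta_{jj}\\
\nonumber
  &-\Big(\frac12+o(1)\Big)\sum_{2\le p+q\le2\ell}p!\,q!\,V^{2\ell-p-q}|\delta_{pq}|^2+o(1),
\end{align}
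with equality for smooth configurations.

We next express the $\delta_{jj}$ through the quantities
\[
  e_1=\frac1n\sum_{i=1}^n\big(1-\E|X_i|^2+|\E X_i|^2\big),\qquad
  e_j=\frac1n\sum_{i=1}^n\big|\E X_i^j\big|^2\quad(j\ge2),
\]
all of which lie in $[0,1]$. We claim that
\begin{equation}
\label{eq:triangular}
  \delta_{11}=-e_1,\qquad
  \delta_{jj}=-\frac{e_j}{j!^2}+O(e_1+\cdots+e_{j-1})\quad(j\ge2).
\end{equation}
The first identity is immediate. For the second, consider a single $X$, and let
$m_{pq}=\E X^p\bar X^q$, $c_k=\E X^k$, and $c_{-k}=\bar c_k$. The coefficient
$\lambda_{jj}(X)$ is a linear combination of products $\prod_am_{p_aq_a}$ with
$\sum p_a=\sum q_a=j$. Replace each $m_{pq}$ by $c_{p-q}$. This causes an error
of $O(1-\E|X|^2)$. The products in which $p_a=q_a$ for all $a$ then add up to
$\lambda_{jj}(U)$. The product $m_{j0}m_{0j}$ contributes $-|c_j|^2/j!^2$. In
every other product the indices $p_a-q_a$ add up to zero, are not all zero, and
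include at most one of absolute value $j$. Such a product has at least two
factors $c_k$ with $0<|k|<j$, so it is $O(|c_1|^2+\cdots+|c_{j-1}|^2)$.
Averaging over the summands proves \eqref{eq:triangular}. In the same way,
\begin{equation}
\label{eq:l0}
  \delta_{\ell0}=\frac1{\ell!\,n}\sum_{i=1}^n\E X_i^\ell+O(e_1+\cdots+e_{\ell-1}).
\end{equation}

Substitute \eqref{eq:triangular} into \eqref{eq:planar}. For $k<\ell$, the
quantity $e_k$ receives a negative coefficient of size at least a constant
times $V^{2\ell-2k}$, because $b_2(\theta_0),\ldots,b_{\ell-1}(\theta_0)$ are
positive. This absorbs the errors involving $e_k$, which come from indices
$j>k$ and are $O(V^{2\ell-2k-2}e_k)$. In the quadratic sum, keep only the terms
$(p,q)=(\ell,0)$ and $(\ell,\ell)$. For some $c>0$ we obtain
\begin{equation}
\label{eq:key}
  \frac{V^{2\ell}}{n^2}\big(h(Y)-h^\circ\big)
  \le\frac{\beta e_\ell-e_\ell^2/2}{\ell!^2}
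  -cV^2\big(e_1+\cdots+e_{\ell-1}+|\delta_{\ell0}|^2\big)+o(1).
\end{equation}
The function $e\mapsto\beta e-e^2/2$ has its unique maximum on $[0,1]$ at
$\eta$. Since $M\ge h^\circ$, we may apply \eqref{eq:key} to configurations with
$h(Y)\ge M-o(n^2V^{-2\ell})$. This gives the upper bound in \eqref{eq:main}.

For the lower bound, let $\mu$ be the mixture of the uniform distribution on
the $\ell$-th roots of unity, with weight $\sqrt\eta$, and the uniform
distribution on the circle, with weight $1-\sqrt\eta$. Put $n'=n$ if
$N\ge\sqrt V$, and $n'=n-\lceil\sqrt V\rceil$ otherwise. Then $n'/n\to1$, and
eventually $n'\ge3$. For $1\le k\le n'$, let $X_k$ have the distribution $\mu$
rotated through the angle $2\pi k/(\ell n')$. Let the other summands be uniform
on the circle. This configuration is smooth.

A rotation through $\alpha$ multiplies $\lambda_{pq}$ by $e^{i(p-q)\alpha}$,
and $\mu$ is invariant under the rotation through $2\pi/\ell$. Thus
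$\delta_{pq}=0$ unless $\ell n'$ divides $p-q$. In particular, $\delta_{pq}=0$
whenever $p\ne q$ and $p+q\le2\ell$. Moreover, $e_1=\cdots=e_{\ell-1}=0$ and
$e_\ell\to\eta$. By \eqref{eq:triangular}, we have $\Cov W=\Id$, and the only
$\delta_{pq}$ that survives in \eqref{eq:planar} is
$\delta_{\ell\ell}=-e_\ell/\ell!^2$. As \eqref{eq:planar} is now an equality,
\eqref{eq:main} follows.

Finally, suppose that $h(Y)\ge M-o(n^2V^{-2\ell})$. Comparing \eqref{eq:main}
with \eqref{eq:key}, we see that $e_\ell\to\eta$, while
$e_1,\ldots,e_{\ell-1}$ and $\delta_{\ell0}$ tend to zero. With \eqref{eq:l0},
this proves \eqref{eq:harmonics}. If $\beta\ge1$, then $\eta=1$, and the average
over the summands of the functional
\[
  \big(1-\E|X|^2\big)+\sum_{k=1}^{\ell-1}\big|\E X^k\big|^2
  +\big(1-|\E X^\ell|^2\big)
\]
tends to zero. This functional is non-negative and continuous on the compact
space of distributions on the disc. It vanishes exactly on $\mathcal P_\ell$:
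the condition $|\E X^\ell|=1$ confines $X$ to the vertices of an inscribed
regular $\ell$-gon, and the vanishing of the lower moments makes the vertices
equally likely. The functional is therefore bounded away from zero outside each
neighborhood of $\mathcal P_\ell$, and \eqref{eq:polygons} follows.
\end{proof}

The mechanism can be summarized as follows. A Fourier component of order $j$ in
one summand changes its cumulants of order $j$, but these changes can be
cancelled by rotating the other summands. What cannot be cancelled is a
decrease of the radial cumulant of order $2j$. To first order, this decrease
lowers the entropy when $b_j>0$ and raises it when $b_j<0$. The summands
therefore suppress their Fourier components up to the first index at which
$b_j$ changes sign. In the noiseless problem this happens remarkably late.

\begin{theorem}
\label{thm:55}
Let $d=2$, $n\to\infty$, and $N=o(n)$; in particular, $N=0$ is allowed. Then
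\begin{equation}
\label{eq:55}
  M=h^\circ+\big(c+o(1)\big)n^{-108},\qquad
  c=-\frac{k_{55}}{110}-\frac1{2\cdot55!^2}\approx0.0074,
\end{equation}
where the rational numbers $k_j$ are defined by $k_1=2$ and
\begin{equation}
\label{eq:recursion}
  k_j=\frac1j\sum_{i=1}^{j-1}i\,k_i-\frac12\sum_{i=2}^{j-1}k_i\,k_{j+1-i},
  \qquad j\ge2 .
\end{equation}
If $h(Y)\ge M-o(n^{-108})$, then \eqref{eq:polygons} holds with $\ell=55$.
For all sufficiently large $n$, the supremum of $h(Y)$ over symmetric summands
($P_{X_i}=P_{-X_i}$) is strictly less than $M$, and so is the supremum over
identically distributed summands.
\end{theorem}

\begin{proof}
Here $\theta_0=1$. Let $\kappa(r)=\sum_{j\ge1}k_jr^{2j-1}$ be the inverse of
$A=I_1/I_0$, so that $k_1=2$. As a function of $r=\sqrt v$, the transform
$K_1^*$ has derivative $\kappa(r)$. Hence \eqref{eq:b} gives
\[
  b_j(1)=\frac{j!^2}{2j}\,k_j .
\]
Bessel's equation gives $A'(z)=1-A(z)^2-A(z)/z$. For the inverse function this
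becomes
\[
  \Big(\frac{\kappa^2}2\Big)'=\frac{(r\kappa)'}{1-r^2}.
\]
Comparing the coefficients of $r^{2j-1}$, we get
$j\sum_{i=1}^jk_ik_{j+1-i}=2\sum_{i=1}^ji\,k_i$, which is \eqref{eq:recursion}.

The sequence begins with
$2,1,\frac56,\frac{19}{24},\frac{143}{180},\frac{1769}{2160}$.
Table~\ref{tab:k} lists its first $55$ terms. They were obtained by evaluating
the recursion with at least seven decimal places, and they can be reproduced
from \eqref{eq:recursion} in exact rational arithmetic. This finite calculation
is the only numerical ingredient of the paper, and no other theorem depends on
it.

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{c|rrrrrrrrrrr}
$j$ & \multicolumn{11}{c}{$k_j$}\\ \hline
1--11  & 2.00 & 1.00 & 0.83 & 0.79 & 0.79 & 0.82 & 0.86 & 0.90 & 0.95 & 1.00 & 1.05\\
12--22 & 1.10 & 1.15 & 1.19 & 1.22 & 1.24 & 1.25 & 1.25 & 1.23 & 1.20 & 1.15 & 1.08\\
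23--33 & 1.00 & 0.90 & 0.79 & 0.67 & 0.55 & 0.42 & 0.30 & 0.20 & 0.11 & 0.06 & 0.05\\
34--44 & 0.08 & 0.18 & 0.35 & 0.58 & 0.90 & 1.29 & 1.76 & 2.30 & 2.90 & 3.53 & 4.18\\
45--55 & 4.80 & 5.37 & 5.83 & 6.13 & 6.21 & 6.03 & 5.51 & 4.61 & 3.27 & 1.47 & $-0.82$
\end{tabular}
\medskip
\caption{The numbers $k_1,\ldots,k_{55}$, to within $0.01$.}
\label{tab:k}
\end{table}

Thus $\ell(1)=55$ and $\beta=-55!^2\,k_{55}/110>1$. Since
$n^2V^{-110}\sim n^{-108}$, Theorem~\ref{thm:main} gives \eqref{eq:55} and
\eqref{eq:polygons}.

Suppose that one of the two restricted suprema equals $M$ for infinitely many
$n$. Then \eqref{eq:harmonics} holds with $\eta=1$ along a sequence of
configurations of that kind. This is impossible for symmetric summands, for
which $\E X_i^{55}=0$. It is also impossible for identically distributed
summands, since $|\E X_1^{55}|$ would tend both to $1$ and to $0$.
\end{proof}

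We close with a statement that holds in every dimension $d\ge2$, at every
signal-to-noise ratio, and already for two summands, provided that $V$ is
large.

\begin{theorem}
\label{thm:alld}
For each $d\ge2$ there is a constant $V_0(d)$ with the following property.
If $n\ge2$ and $n+N\ge V_0(d)$, then the supremum of $h(Y)$ over
rotation-invariant summands is strictly less than $M$.
\end{theorem}

\begin{proof}
Otherwise the two suprema coincide along a sequence of pairs $(n,N)$ with
$n\ge2$ and $V\to\infty$. Passing to a subsequence, we may assume
\eqref{eq:regime}. By Lemma~\ref{lem:sign}, choose $j\ge2$ with
$b_j(\theta_0)<0$, and put $L=4j+4$.

First consider rotation-invariant summands with $h(Y)\ge h^\circ$, and let
$\rho=\frac1n\sum_i(1-\E|X_i|^2)$. Each fixed moment of $X_i$ differs from that
of $U$ by $O(1-\E|X_i|^2)$, and hence so does each fixed cumulant. Therefore
\[
  \langle x_2-x_2^\circ\rangle=-\theta\rho,\qquad
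  \langle x_{2k}-x^\circ_{2k}\rangle=O(\theta\rho/V)\quad(k\ge2).
\]
The linear term in \eqref{eq:expansion} is thus eventually non-positive. So the
supremum over rotation-invariant summands is at most $h^\circ+O(V^{-2j-1})$.

Next, let $H(z)=\operatorname{Re}(z_1+iz_2)^j$, and fix $\tau\in(0,1)$. Let
$X_1$ and $X_2$ have densities $1+\tau H$ and $1-\tau H$ with respect to the
uniform distribution on the sphere, and let the other summands be uniform on
the sphere. This configuration is smooth for large $V$, since $N+(n-2)=V-2$.
As $H$ is a spherical harmonic of degree $j$, we have
\[
  R(t):=\frac{\E\big[H(U)e^{\sqrt d\,t\cdot U}\big]}{\E e^{\sqrt d\,t\cdot U}}
  =p(t)+O(|t|^{j+1})
\]
for a non-zero homogeneous polynomial $p$ of degree $j$. The polynomial
$x-x^\circ$ is the Taylor polynomial of $\log\big(1-\tau^2R(t/\sqrt V)^2\big)$.
Its lowest homogeneous part is $-\tau^2V^{-j}p^2$, and its part of degree
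$k>2j$ is $O(V^{-k/2})$. In particular, $\Cov W=\Id$. The equality case of
Lemma~\ref{lem:expansion} gives
\[
  V^{2j}\big(h(Y)-h^\circ\big)
  =n\tau^2\langle p^2\rangle\big(|b_j(\theta_0)|+o(1)\big)
   -\frac{\tau^4}2\|p^2\|^2+o(1).
\]
Since $\langle p^2\rangle>0$, the right-hand side is eventually bounded below
by a positive constant if $\tau$ is small enough. Hence
$M\ge h^\circ+cV^{-2j}$ for some $c>0$ and all large $V$. This exceeds the
bound for rotation-invariant summands, which is a contradiction.
\end{proof}

\end{document}
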